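# On the minimal storage for recovering the Radon–Nikodym derivative from separately compressed samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of size $n$ are compressed separately, each to some of its observations and some bits. The Radon–Nikodym derivative of the underlying measures is then recovered from the two summaries. We ask how large the summaries must be to preserve the minimax order of accuracy in an RKHS. If the effective dimension at the optimal regularization parameter is $n^{\tau}$, we show that size $n^{\tau(2-\tau)}$ suffices, up to logarithms. This is polynomially less than both the sample and the Nyström matrix. We prove a matching lower bound in two cases: for arbitrary compression and recovery when the smoothness is low, and throughout the smoothness range of Tikhonov regularization when the second sample enters only through its kernel mean.

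## 1. Introduction

This study concerns the amount of data that has to be kept in order to approximate the Radon–Nikodym derivative $\beta=dq/dp$ from samples of $p$ and $q$. The accuracy of regularized kernel methods for this problem was analyzed in [2, 3]. For large samples, Myleiko and Solodky [1] combine Tikhonov regularization with Nyström subsampling, with the aim of reducing storage and computation without loss of accuracy. See also [4].

The Nyström approximant lies in a small space, but its linear system involves averages over all observations. Appendix C of [1] suggests something stronger, namely a system built from two independently selected subsamples alone. This leads to our question. Suppose that each sample is reduced without access to the other, as happens when the data are collected in different places or at different times. How much must be stored?

Let $r$ be the smoothness of $\beta$, and let the effective dimension grow at most like $\alpha^{-s}$. The optimal error is $n^{-r/(2r+s)}$, and the corresponding effective dimension is $D=n^{\tau}$, where $\tau=s/(2r+s)$. The natural candidates for the answer are $D$, the number of unknowns, and $\min\{n,D^2\}$, the size of the sample or of the Nyström matrix. We obtain instead, up to logarithms,

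$$D^{2-\tau}=n^{\tau(2-\tau)}.$$

For $2r+s\le1$ this size is sufficient, and it is necessary for every method. For example, if $r=1/4$ and $s=1/2$, there are $\sqrt n$ unknowns and the Nyström matrix has $n$ entries, whereas the minimal storage is $n^{3/4}$. For all $0<r\le1$ the same size is optimal for the $p$-sample among methods that, like the regularization schemes in [1–3], use the $q$-sample only through its kernel mean. For unrestricted methods with $2r+s>1$ our bounds do not match.

The closest result that we know is due to Turner, Liu and Rigollet [7]. They show that about $D$ observations preserve the minimax rate for a single Hölder density. Lower bounds for other resources concern kernel evaluations in ridge regression [8] and memory in worst-case linear regression [9]. We are not aware of earlier storage bounds of the present kind for density ratios.

Several of our tools are borrowed. Keeping only a cross-shaped part of a Galerkin matrix is a classical idea [10], as is correcting a deterministic discretization by Monte Carlo sampling [11]. Leverage sampling and Nyström mean embeddings come from [5, 6, 12]. The first lower bound is an index argument in the sense of [13]. The second extends the Fisher information method of Barnes, Han and Özgür [14] to messages that contain selected observations. We apply it to a family in which neither measure reveals which of its parameters the ratio depends on.

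Section 2 defines the problem, and Section 3 collects auxiliary statements. Section 4 presents the algorithm. Sections 5 and 6 contain the lower bounds, and Section 7 derives the minimal storage. The lemmas are proved in the Appendix.

## 2. Problem setting

Let $p,q$ be probability measures on $\mathbf X$ with $dq=\beta\,dp$. We observe independent i.i.d. samples $\mathbf X_p=(x_1,\dots,x_n)$ and $\mathbf X_q=(x'_1,\dots,x'_n)$, where $n\ge3$.

### 2.1. Reproducing kernel Hilbert space

Let $\mathcal H_K$ be a separable RKHS with norm $\|\cdot\|$ and a measurable kernel satisfying $K(x,x)\le\kappa^2$. We write $K_x=K(\cdot,x)$, denote the norm of $L_{2,p}$ by $\|\cdot\|_p$, and denote the Euclidean norm by $|\cdot|$. With the embedding $J\colon\mathcal H_K\to L_{2,p}$, put

$$T=J^*J,\quad L=JJ^*,\quad \mu=J^*\beta=\int K_x\,dq,\quad \hat T=\frac1n\sum_t K_{x_t}\otimes K_{x_t},\quad \hat\mu=\frac1n\sum_tK_{x'_t}.$$

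We use the quantities

$$\mathcal N_x(\alpha)=\langle K_x,(T+\alpha)^{-1}K_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_p^2+\alpha\|f\|^2}.$$

Their $p$-mean is the effective dimension $\mathcal N(\alpha)=\operatorname{tr}T(T+\alpha)^{-1}$. Their $p$-essential supremum is $\mathcal N_\infty(\alpha)$.

### 2.2. Source condition and the class of problems

Fix $0<r\le1$, $0<s\le\sigma\le\min\{1,2r+s\}$ and $R\ge2$. The class $\mathcal P_K$ consists of the pairs $(p,q)$ such that

$$0\le\beta\le R,\qquad \beta=L^rg,\quad\|g\|_p\le R,$$

$$\mathcal N(\alpha)\le R\alpha^{-s},\qquad \mathcal N_\infty(\alpha)\le R\alpha^{-\sigma}\qquad(0<\alpha\le1).$$

The ranges $r\le1/2$ and $r>1/2$ correspond to the power source conditions of Sections 5 and 4 of [1], respectively. The kernel source condition of [1] is used there through a bound on $\mathcal N_\infty$ of the above form.

The largest class has $\sigma=\min\{1,2r+s\}$. For $\sigma=1$ the last condition only expresses boundedness of the kernel. The value $2r+s$ is the usual limit for optimality of Tikhonov regularization on the whole sample; compare [15].

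Throughout, $\rho=r/s$ and $\tau=s/(2r+s)$. With an accuracy $\varepsilon\in(0,1]$ we associate the dimension

$$D=\varepsilon^{-1/\rho}.$$

Positive constants $c,C$ depend only on $r,s,\sigma,R,\kappa$. The notation $\lesssim$ hides a factor $C(\log n)^C$.

### 2.3. Compression schemes

An *$(m,B)$-summary* of a sample is a list of at most $m$ of its observations together with a string of $B$ bits. Both may depend on the whole sample in any way. The *size* of the summary is $m+B$, so a retained observation costs one unit however long its description is.

**Definition 2.1.** A *separate scheme* computes one summary from $\mathbf X_p$, another from $\mathbf X_q$, and a function $\tilde\beta$ on $\mathbf X$ from the two summaries. An *equation-based scheme* computes $\tilde\beta$ from a summary of $\mathbf X_p$ and the element $\hat\mu$, which it receives free of charge.

All these maps are arbitrary measurable maps. They may depend on $K$, on the class, and on a common random seed independent of the data. The function $\tilde\beta$ need not belong to $\mathcal H_K$. The *error* of a scheme is

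$$\sup_{(p,q)\in\mathcal P_K}\big(\mathbb E\|\tilde\beta-\beta\|_p^2\big)^{1/2}.$$

We always truncate $\tilde\beta$ to $[0,R]$, which cannot increase the error.

For instance, let $P$ be the orthogonal projector onto the span of some of the $K_{x_t}$. The Nyström approximant $(\alpha+P\hat TP)^{-1}P\hat\mu$ is equation-based. Its summary consists of the selected points and the matrix of $P\hat TP$.

## 3. Auxiliary statements

### 3.1. Subsampling

We use the following standard consequence of the operator Bernstein inequality [16].

**Proposition 3.1.** *Let $v_1,\dots,v_m$ be bounded i.i.d. vectors in a separable Hilbert space, $Q=\mathbb E\,v_1\otimes v_1$, and $\gamma>0$. Suppose that $\langle v_1,(Q+\gamma)^{-1}v_1\rangle\le F$ almost surely, where $1\le F\le2n$. There is an absolute constant $C_0\ge1$ such that, for $m\ge C_0F\log n$, with probability at least $1-1/n$,*

$$\tfrac12(Q+\gamma)\preceq\frac1m\sum_iv_i\otimes v_i+\gamma\preceq\tfrac32(Q+\gamma).$$

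The next two lemmas apply to either sample. In them, $\hat T$ is the empirical operator of that sample and $F_\gamma=1+\operatorname{tr}\hat T(\hat T+\gamma)^{-1}$.

**Lemma 3.2.** *For $(p,q)\in\mathcal P_K$ and each $\gamma\in(0,1]$, we have $F_\gamma\le C\gamma^{-s}\log n$ with probability at least $1-1/n$.*

**Lemma 3.3.** *Fix the sample and $\gamma>0$.*

*(a) For $m\ge C_0F_\gamma\log n$ one can draw $m$ observations $\xi_i$, with weights $0<\omega_i\le n+1$, so that $T'=m^{-1}\sum_i\omega_iK_{\xi_i}\otimes K_{\xi_i}$ satisfies*

$$\mathbb E\|(\hat T+\gamma)^{-1/2}(T'-\hat T)f\|^2\le\frac{F_\gamma}m\langle\hat Tf,f\rangle\qquad(f\in\mathcal H_K),$$

*and $T'+\gamma\succeq\frac12(\hat T+\gamma)$ with probability at least $1-1/n$.*

*(b) There is a set of at most $CF_\gamma\log n$ observations, called $\gamma$-landmarks, such that every orthogonal projector $P$ whose range contains their kernel sections satisfies*

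$$(I-P)(\hat T+\gamma)(I-P)\preceq2\gamma I.$$

### 3.2. A family of measures

For integers $1\le k\le d$, put

$$w=\tfrac12k^{1-\sigma/s},\qquad b=\tfrac14k^{(\sigma-s-2r)/(2s)},\qquad \delta=\tfrac14(k/d)^\rho .$$

Then $w\le1/2$, $b\le1/4$, $\delta\le1/4$, and

$$wb^2=k^{-2\rho}/32,\qquad wb^2\delta^2=d^{-2\rho}/512.\tag{3.1}$$

Let $\mathbf X_{d,k}$ consist of a point $o$ and all pairs $(i,y)$ with $1\le i\le d$ and $y\in\{-1,1\}^k$. We call $i$ the *row* of $(i,y)$, and assign row $0$ to $o$. Define

$$\varphi_l(i,y)=\sqrt{d/w}\;\mathbf 1_{\{i=l\}}\quad(1\le l\le d),\qquad \psi_j(i,y)=y_j/\sqrt w\quad(1\le j\le k).$$

Let $\mathbf X$ be the disjoint union of all $\mathbf X_{d,k}$, and let these functions vanish at all other points. Both lower bounds use the kernel

$$K^\circ=1+\sum_{d,k}\Big(d^{-1/s}\sum_{l}\varphi_l\otimes\varphi_l+k^{-1/s}\sum_j\psi_j\otimes\psi_j\Big).$$

It does not depend on $n$. It satisfies $K^\circ(x,x)\le5$, and its RKHS contains the constants. If $\mathbf X$ is identified with the positive integers, it is also continuous, so the standing assumptions of [1] on the kernel hold.

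A *table* is a matrix $a\in[-\frac12,\frac12]^{d\times k}$. It defines a measure on $\mathbf X_{d,k}$ by

$$p_a(o)=1-w,\qquad p_a(i,y)=\frac wd\prod_{j=1}^k\frac{1+a_{ij}y_j}2 .$$

By [17, Theorem 4.4.5], there is an absolute constant $C_1\ge1$ such that a $d\times k$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C_1\sqrt d$ with probability at least $1-2e^{-d}$. For $r\le1/2$ we call a table *regular* if its second largest singular value is at most $C_1\sqrt d$. For $r>1/2$ we require this of the largest one.

**Lemma 3.4.** *Let $a$ be a table whose $j$-th column has entries in $[-\delta,\delta]$. Obtain $a'$ by replacing each $a_{ij}$ in this column with $a_{ij}+b(1-a_{ij}^2)$. Then $\beta=dp_{a'}/dp_a$ is given by*

$$\beta(o)=1,\qquad\beta(i,y)=1+b(y_j-a_{ij}).\tag{3.2}$$

*There is $R_0=R_0(r,s,\sigma)$ such that $(p_a,p_{a'})\in\mathcal P_{K^\circ}$ whenever $a$ is regular and $R\ge R_0$.*

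### 3.3. Information contained in a summary

Consider an $(m,B)$-summary of a sample from $p_a$. Condition on the seed and on the rows of all observations. Their law does not depend on $a$. Let $\nu$ be the largest number of observations in any of the rows $1,\dots,d$.

Let $W$ consist of the bit string and the list of retained indices. It takes at most $e^h$ values, where

$$h=B+m\log(n+1).$$

Let $Y$ consist of $W$ and the vectors $y$ of the retained observations. Under our conditioning, $Y$ determines the summary.

**Lemma 3.5.** *(a) Let $\mathcal I_{ij}(a)$ be the Fisher information of $Y$ about $a_{ij}$. For every table,*

$$\sum_{i,j}\mathcal I_{ij}(a)\le16mk+48\nu h.$$

*(b) If $a$ is uniform on $\{-\delta,\delta\}^{d\times k}$, then the mutual information satisfies $I(a;Y)\le2h+mk\delta^2$.*

**Proposition 3.6** (van Trees inequality [18]). *Let $z$ have density $\delta^{-1}\cos^2(\pi z/(2\delta))$ on $[-\delta,\delta]$. Let an observation take finitely many values, with positive probabilities that are smooth in $z$, and let $\mathcal I(z)$ be its Fisher information. Then every estimator satisfies*

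$$\mathbb E(\hat z-z)^2\ge\big(\pi^2\delta^{-2}+\mathbb E\,\mathcal I(z)\big)^{-1}.$$

## 4. Two-level Nyström subsampling

Most of $\beta$ lies in a space of dimension about $k\ll D$. We store the action of the Nyström matrix on this space accurately. The rest of the matrix acts on a small remainder, so a subsample represents it well enough.

Put $\varepsilon_n=(C_0R\log n/n)^{r/(2r+s)}$. Given $\varepsilon\in[\varepsilon_n,1]$ and $k\in[1,D]$, set

$$\alpha=D^{-1/s},\qquad\lambda=k^{-1/s},\qquad\alpha'=\alpha^{1+2r/(1+s)}.$$

Write $[f,g]=\langle(\hat T+\alpha)f,g\rangle$ and $\|f\|_*^2=[f,f]$.

**Summary of $\mathbf X_p$.** Retain $\lambda$-landmarks and $\alpha$-landmarks, chosen by a fixed rule. Let $V_\lambda$ be the span of the kernel sections of the former, and $V_\alpha$ the span for both sets together. Store the numbers $[e,e']$, where $e$ and $e'$ run over the Gram–Schmidt bases in $\mathcal H_K$ of $V_\lambda$ and $V_\alpha$, respectively. Also store the operator $T'$ of Lemma 3.3(a), through its points and weights, with

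$$\gamma=\alpha,\qquad m=\lceil CD(D/k)^{2\rho}\log^2n\rceil.$$

**Summary of $\mathbf X_q$.** Retain $\alpha'$-landmarks of this sample, let $P'$ project onto the span of their kernel sections, and store the coordinates of $P'\hat\mu$ in the Gram–Schmidt basis. Also retain $m'=\lceil(\alpha')^{-s}\log^2n\rceil$ observations drawn uniformly with replacement. Denote their kernel mean by $\mu'$.

If a bound of Lemma 3.2 fails at one of the levels used, the corresponding summary only reports failure, and the output is $0$.

**Recovery.** The stored numbers determine the $[\cdot,\cdot]$-orthogonal projector $\Pi\colon V_\alpha\to V_\lambda$. Put $\tilde\mu=P'\hat\mu+(I-P')\mu'$. Find $\tilde f\in V_\alpha$ such that, for all $g\in V_\alpha$,

$$[\Pi\tilde f,\Pi g]+\big\langle(T'+\alpha)(I-\Pi)\tilde f,(I-\Pi)g\big\rangle=\langle\tilde\mu,g\rangle.\tag{4.1}$$

The output $\tilde\beta$ is the truncation of $\tilde f$.

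**Theorem 4.1.** *For every kernel as in Section 2.1, this separate scheme has error at most $C\varepsilon$. The summary of $\mathbf X_p$ has $\lesssim D(D/k)^{2\rho}$ observations and size*

$$\lesssim Dk+D(D/k)^{2\rho}.$$

*The summary of $\mathbf X_q$ has size $\lesssim D^{1+2r/(1+s)}$. The same error bound holds for the equation-based scheme obtained by taking $\tilde\mu=\hat\mu$.*

*Proof.* We have $\alpha^r=\varepsilon$ and $R\alpha^{-(2r+s)}\le n/(C_0\log n)$. By Proposition 3.1,

$$\tfrac12(T+\alpha)\preceq\hat T+\alpha\preceq\tfrac32(T+\alpha)\tag{4.2}$$

with probability at least $1-1/n$. The events on which (4.2), the bounds of Lemma 3.2 or the operator inequality of Lemma 3.3(a) fail contribute at most $C/n\le C\varepsilon^2$ to the squared error. We discard them, and all expectations below are restricted to their complement.

**Step 1 (Approximation at both levels).** By the polar decomposition of $J$,

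$$\beta_\gamma:=(T+\gamma)^{-1}\mu=(T+\gamma)^{-1}T^{r+1/2}u,\qquad\|u\|\le R.$$

Since $\gamma t^r/(t+\gamma)\le\gamma^r$ for $t\ge0$, the spectral theorem gives

$$\|\beta-\beta_\alpha\|_p\le R\alpha^r,\qquad\|(T+\alpha)^{1/2}(\beta_\alpha-\beta_\lambda)\|\le R\lambda^r.\tag{4.3}$$

For $\gamma\in\{\alpha,\lambda\}$, let $P_\gamma$ be the orthogonal projector of $\mathcal H_K$ onto $V_\gamma$. We claim that $\|(I-P_\gamma)\beta_\gamma\|\le C\gamma^{r-1/2}$. For $r\le1/2$ this already holds for $\|\beta_\gamma\|$. For $r>1/2$ it follows from the Cordes inequality [5, Proposition 4], Lemma 3.3(b) and (4.2), which give

$$\|(I-P_\gamma)T^{r-1/2}\|\le\|(I-P_\gamma)T^{1/2}\|^{2r-1}\le(4\gamma)^{r-1/2}.$$

Another application of Lemma 3.3(b) yields

$$\|(I-P_\gamma)\beta_\gamma\|_*\le C\gamma^r.\tag{4.4}$$

Put $f=P_\alpha\beta_\alpha$. By (4.2)–(4.4),

$$\|f-\beta\|_p\le C\varepsilon,\qquad\|(I-\Pi)f\|_*\le\|f-P_\lambda\beta_\lambda\|_*\le Ck^{-\rho}.\tag{4.5}$$

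**Step 2 (Error decomposition).** The bilinear form on the left of (4.1) dominates $\frac12[\cdot,\cdot]$. Its value at $(f,g)$ equals

$$[f,g]+\langle(T'-\hat T)(I-\Pi)f,(I-\Pi)g\rangle.$$

Testing (4.1) with $g=\tilde f-f$, we obtain $\|\tilde f-f\|_*\le2(E_1+E_2+E_3)$, where

$$E_1=\|(\hat T+\alpha)^{-1/2}(\hat\mu-(\hat T+\alpha)f)\|,$$

$$E_2=\|(\hat T+\alpha)^{-1/2}(T'-\hat T)(I-\Pi)f\|,$$

$$E_3=\sup\{\langle\tilde\mu-\hat\mu,g\rangle:\ g\in V_\alpha,\ \|g\|_*\le1\}.$$

**Step 3 (The three terms).** We have

$$\hat\mu-(\hat T+\alpha)f=(\hat\mu-\mu)+(T-\hat T)\beta_\alpha+(\hat T+\alpha)(I-P_\alpha)\beta_\alpha .$$

The first two summands are averages of independent centered vectors. By (4.2)–(4.4) and $\beta_\alpha^2\le2R^2+2(\beta_\alpha-\beta)^2$,

$$\mathbb EE_1^2\le\frac Cn\int\mathcal N_x(\alpha)(\beta+\beta_\alpha^2)\,dp+C\varepsilon^2\le\frac Cn\big(\mathcal N(\alpha)+\mathcal N_\infty(\alpha)\varepsilon^2\big)+C\varepsilon^2\le C\varepsilon^2.$$

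Given $\mathbf X_p$, the vector $(I-\Pi)f$ does not depend on the draws that define $T'$. Lemma 3.3(a) and (4.5) therefore give

$$\mathbb EE_2^2\le\frac{CD\log n}{m}\,k^{-2\rho}\le C\varepsilon^2.$$

Finally, let $\|g\|_*=1$, so that $\|g\|^2\le1/\alpha$. Given both samples, the variable

$$\langle\tilde\mu-\hat\mu,g\rangle=\langle\mu'-\hat\mu,(I-P')g\rangle$$

is centered. By Lemma 3.3(b), its variance is at most $2\alpha'/(m'\alpha)$. We sum over a $[\cdot,\cdot]$-orthonormal basis of $V_\alpha$, which has at most $CD\log^2n$ elements:

$$\mathbb EE_3^2\le C(\alpha'/\alpha)^{1+s}=C\varepsilon^2.$$

In the equation-based version $E_3=0$. Together with (4.2) and (4.5), these estimates prove the error bound.

**Step 4 (Size).** The first summary contains $\lesssim m$ observations and $\lesssim Dk+m$ numbers. The second contains $\lesssim(\alpha')^{-s}=D^{1+2r/(1+s)}$ of each.

All stored numbers and all dimensions are at most $n^C$. In the Gram–Schmidt bases, the two matrices inverted during recovery are bounded below by $\alpha/2\ge n^{-C}$. Hence rounding each number to $C\log n$ bits changes $\tilde f$ by at most $1/n$ in $\mathcal H_K$. ∎

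## 5. Case of equation-based schemes

In this section and the next, $K=K^\circ$, $R\ge R_0$, and $\varepsilon$ is smaller than a suitable constant. Recall that $h=B+m\log(n+1)$.

**Theorem 5.1.** *Suppose that an equation-based scheme with an $(m,B)$-summary has error at most $\varepsilon$. Then for every integer $1\le k\le cD/\log n$,*

$$m\ge cD(D/k)^{2\rho}\qquad\text{or}\qquad h\ge cDk.$$

*Proof.* Put $d=\lfloor c_1D\rfloor$, where $c_1$ is a small constant, and let $k\log(2n+1)\le d/16$. Draw $a$ uniformly from $\{-\delta,\delta\}^{d\times k}$ and, independently, a uniform column index $j$. Let $(p,q)$ be the pair from Lemma 3.4. The table is regular except with probability $2e^{-d}$, so

$$\mathbb E\|\tilde\beta-\beta\|_p^2\le\varepsilon^2+Ce^{-d}\le2c_1^{2\rho}d^{-2\rho}.\tag{5.1}$$

All mutual informations below are conditional on the seed and on the rows of both samples.

**Step 1 (The scheme recovers a column).** Let $Z$ consist of one fresh point $(i,y)$ from each row, drawn from the conditional law of $p_a$ in that row. Guess the sign of $a_{ij}$ to be the sign of $y_j-(\tilde\beta(i,y)-1)/b$.

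By (3.2), a wrong guess implies $|\tilde\beta-\beta|\ge b\delta$ at this point. By (3.1) and (5.1), the average probability of a wrong guess is at most $1024c_1^{2\rho}$. We choose $c_1$ to make this at most $1/100$. Fano's inequality for the $d$ independent signs then gives

$$\frac1k\sum_{j}I(a_{\cdot j};Y,Z,\hat\mu)\ge\frac{5d}8 .$$

**Step 2 (The available information).** Given the rows, $\hat\mu$ is determined by the $k$ sums of the coordinates $y_l$ over $\mathbf X_q$. It therefore adds at most $k\log(2n+1)\le d/16$ to each term.

The joint law of $(a,Y,Z)$ does not depend on $j$, and the columns of $a$ are independent. Also, $Y$ and $Z$ are independent given $a$, and $I(a;Z)\le dk\delta^2$. By Lemma 3.5(b),

$$\sum_jI(a_{\cdot j};Y,Z)\le I(a;Y,Z)\le2h+(m+d)k\delta^2.$$

Since $\delta^2\le1/16$, it follows that $2h/k+m\delta^2\ge d/2$. Thus $m\ge4d(d/k)^{2\rho}$ or $h\ge dk/8$. ∎

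## 6. Case of arbitrary separate schemes

The preceding argument fails when both summaries are arbitrary. The tables of $p$ and $q$ differ in a single column, so the difference of their row sums already carries information about every entry of that column. We show that sampling noise limits every cancellation of this kind.

**Theorem 6.1.** *Let $\sigma>2r$ and $\theta=(\sigma-2r)/s\in(0,1]$. Suppose that a separate scheme with two $(m,B)$-summaries has error at most $\varepsilon$. Then for every integer $1\le k\le cD$,*

$$m\ge cD(D/k)^{2\rho}\qquad\text{or}\qquad h\ge\frac{c\,Dk^\theta}{n\varepsilon^2/D+\log D}.$$

*Proof.* Again put $d=\lfloor c_1D\rfloor$, and let $k\le d$. Note that $r<1/2$.

**Step 1 (Hiding the column from both samples).** Let $z$ be a $d\times k$ matrix with independent entries having the density in Proposition 3.6. For $\eta\in\{0,1\}^k$, define the table

$$a(z,\eta)_{il}=z_{il}+\eta_l\,b(1-z_{il}^2).$$

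Independently of $z$, draw $(j,\eta)$ uniformly among the pairs with $\eta_j=0$. Obtain $\eta'$ by changing $\eta_j$ to $1$, and put

$$p=p_{a(z,\eta)},\qquad q=p_{a(z,\eta')}.$$

Then $\beta(i,y)=1+b(y_j-z_{ij})$.

Given $\eta$, the entries of $a(z,\eta)$ are independent and its mean has rank at most one. This table is therefore regular except with probability $2e^{-d}$, and (5.1) holds.

The essential property of this choice is that each of $(j,\eta)$ and $(j,\eta')$ has density at most $2$ with respect to the uniform law on $\{1,\dots,k\}\times\{0,1\}^k$.

**Step 2 (Estimating one entry).** Consider the law of $y$ in row $i$ under $p$, with the entry $z_{ij}$ replaced by $0$. Let $\hat z_{ij}$ be the mean of $y_j-(\tilde\beta(i,y)-1)/b$ under this law. It is a function of $\tilde\beta$, $j$, $\eta$ and the entries of $z$ other than $z_{ij}$.

The modified law has density at most $4/3$ with respect to the true one. By Jensen's inequality,

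$$\|\tilde\beta-\beta\|_p^2\ge\frac{3wb^2}{4d}\sum_{i=1}^d(\hat z_{ij}-z_{ij})^2.\tag{6.1}$$

Condition on the seed, the rows of both samples, $j$, $\eta$, and all entries except $z_{ij}$. Given $z_{ij}$, the variables $Y$ associated with the two summaries are independent, so their Fisher informations add. The derivative of a table entry with respect to $z_{ij}$ is at most $2$ in absolute value. The total information about $z_{ij}$ is thus at most

$$4\,\mathcal I^p_{ij}(a(z,\eta))+4\,\mathcal I^q_{ij}(a(z,\eta')),$$

where the superscript indicates the summary.

**Step 3 (Averaging).** Let $\bar{\mathcal I}$ be the mean of the last expression over all random variables and over $i$. The density bound of Step 1 allows us to average each term over $j$ with its table held fixed. Lemma 3.5(a) then gives

$$\bar{\mathcal I}\le C\,\frac{mk+h\,\mathbb E\nu}{dk}.$$

Each row count is binomial with mean $nw/d$. Hence

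$$\mathbb E\nu\le\log\mathbb Ee^\nu\le\log d+2nw/d.$$

We apply Proposition 3.6 conditionally and use the convexity of $t\mapsto1/t$. With (6.1) and (3.1), this yields

$$\mathbb E\|\tilde\beta-\beta\|_p^2\ge c\,k^{-2\rho}\left[\Big(\frac dk\Big)^{2\rho}+\frac md+\Big(\frac{nw}d+\log d\Big)\frac h{dk}\right]^{-1},\tag{6.2}$$

where $c$ does not depend on $c_1$.

For sufficiently small $c_1$, comparison with (5.1) shows that the bracket is at least $3(d/k)^{2\rho}$. One of its last two terms is then at least $(d/k)^{2\rho}$. For the term $m/d$, this is the first alternative. For the last term, the second alternative follows from $k^{1-\theta}\ge1$ and

$$\frac{nw}d=\frac{n}{2d^{1+2\rho}}\Big(\frac dk\Big)^{2\rho}k^{1-\theta},\qquad\frac n{d^{1+2\rho}}\le\frac{Cn\varepsilon^2}D.\qquad∎$$

**Remark 6.2.** For $k=1$ the table of $p$ is regular for every $r$, and the uncompressed samples carry information at most $Cn/d$ about each entry. The same proof then bounds the squared error of any estimator from below by $c/(d^{2\rho}+n/d)$. Taking $d=\lceil n^\tau\rceil$ confirms that the rate $n^{-r/(2r+s)}$ cannot be improved on $\mathcal P_{K^\circ}$, even without compression.

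## 7. Storage cost

Call a sequence of schemes *rate optimal* if its error is at most $n^{-r/(2r+s)}(\log n)^{O(1)}$. The *storage* of a scheme is the total size of its summaries.

**Theorem 7.1.** *The following statements hold up to powers of $\log n$. Sufficiency holds for every kernel as in Section 2.1, and necessity holds for $K^\circ$ with $R\ge R_0$.*

*(i) Let $2r+s\le1$ and consider the largest class, $\sigma=2r+s$. Storage $n^{\tau(2-\tau)}$ is necessary and sufficient for rate optimal separate schemes.*

*(ii) For all admissible $r,s,\sigma$, storage $n^{\tau(2-\tau)}$ is necessary and sufficient for rate optimal equation-based schemes.*

*(iii) Whenever $\sigma>2r$, storage $n^{\tau(2-\tau)}$ is sufficient for rate optimal separate schemes, and storage*

$$n^{\tau\left(1+\frac{2r(\sigma-2r)}{s\sigma}\right)}$$

*is necessary.*

*Proof.* For the accuracies in question, $D$ equals $n^\tau$ up to logarithms, and $n\varepsilon^2/D$ is at most a power of $\log n$.

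For $k=D^{1-\tau}$ we have

$$Dk=D(D/k)^{2\rho}=D^{2-\tau}.$$

Theorems 4.1 and 5.1, with $k$ rounded to an integer, give (ii).

If $r\le1/2$, then $D^{1+2r/(1+s)}\le D^{2-\tau}$. So the bound for the summary of $\mathbf X_q$ in Theorem 4.1 is the smaller one, which gives sufficiency in (i) and (iii).

For necessity in (iii), apply Theorem 6.1 with $k=\lceil D^{2r/\sigma}\rceil$. Both alternatives give the stated bound. When $\sigma=2r+s$, its exponent is $\tau(2-\tau)$, which proves (i). ∎

**Remark 7.2.** The parameter $k$ describes a trade-off between retained observations and stored numbers. The choice $k=D$ has the storage profile of the ordinary Nyström method, namely about $D$ points and $D^2$ numbers. Conversely, suppose that only $\lesssim D$ observations are retained in case (i) or (ii). Taking $k=\lfloor D/(\log n)^C\rfloor$ with a large $C$ in Theorem 6.1 or 5.1 shows that $D^2$ bits are then necessary, up to logarithms. To save storage, one must keep more observations than the effective dimension.

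**Remark 7.3.** For $\sigma=s$, the subsample size prescribed in [1] is $D$ up to logarithms. If also $2r<s$, part (iii) shows that no procedure using only two separately selected subsamples of this size can be rate optimal. This applies to the reduced system in Appendix C of [1]. It does not apply to the approximant defined in Section 2.3 of that paper, which uses all observations.

**Remark 7.4.** The excess over $D$ is caused by separate compression. If communication is allowed, the holder of $\mathbf X_p$ can send $\lesssim D$ landmarks, receive the coordinates of $P_\alpha\hat\mu$, and solve (4.1) with $T'=\hat T$ and $\tilde\mu=\hat\mu$. Then $E_2=E_3=0$, and both the messages and the answer have size $\lesssim D$.

## 8. Conclusion

A strip of the Nyström matrix together with a weighted subsample preserves the minimax rate with storage $n^{\tau(2-\tau)}$. This exponent is optimal for all separate schemes in the setting of Theorem 7.1(i), and for equation-based schemes at all admissible parameters.

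The lower bounds are worst-case statements over kernels, so particular kernels may permit smaller summaries. The exact exponent for unrestricted separate schemes with $\sigma<2r+s$ remains open.

## Appendix. Proofs of the auxiliary statements

**Proof of Lemma 3.2.** The function $A\mapsto\operatorname{tr}A(A+\gamma)^{-1}$ is monotone and subadditive on positive trace-class operators. Let $Q$ be the spectral projector of $T$ for $[0,\gamma]$. Then

$$\operatorname{rank}(I-Q)\le2\mathcal N(\gamma),\qquad\operatorname{tr}QT\le2\gamma\mathcal N(\gamma).$$

From $\hat T\preceq2(I-Q)\hat T(I-Q)+2Q\hat TQ$ we obtain

$$F_\gamma\le1+2\mathcal N(\gamma)+\sum_t\min\Big\{1,\frac{2\|QK_{x_t}\|^2}{n\gamma}\Big\}.$$

The summands are independent and lie in $[0,1]$. Since $q\le Rp$, their sum has mean at most $4R\mathcal N(\gamma)$ for either sample. The Chernoff bound completes the proof. ∎

**Proof of Lemma 3.3.** Put $l_t=\langle K_{x_t},(\hat T+\gamma)^{-1}K_{x_t}\rangle$. Draw independently, choosing $x_t$ with probability $(1+l_t)/(nF_\gamma)$ and giving it the weight $F_\gamma/(1+l_t)\le n+1$. The vector $v=\sqrt\omega\,K_\xi$ satisfies

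$$\mathbb E\,v\otimes v=\hat T,\qquad\langle v,(\hat T+\gamma)^{-1}v\rangle\le F_\gamma.$$

The expectation in (a) is therefore at most $m^{-1}F_\gamma\,\mathbb E\langle v,f\rangle^2$, as claimed. Proposition 3.1 gives the operator inequality.

For (b), take $m=\lceil C_0F_\gamma\log n\rceil$ and a realization for which that inequality holds. Then use $T'(I-P)=0$. ∎

**Proof of Lemma 3.4.** Let $y$ be a random sign with mean $t$. The factor $1+b(y-t)$ has expectation $1$, and reweighting by it changes the mean to $t+b(1-t^2)$. This proves (3.2). Clearly $1/2\le\beta\le2$.

On $\mathbf X_{d,k}$, every $f\in\mathcal H_{K^\circ}$ has the form $u_0+\sum_iu_i\varphi_i+\sum_jv_j\psi_j$. The smallest squared norm of a function with this restriction is $u_0^2+d^{1/s}|u|^2+k^{1/s}|v|^2$. Computing means and variances within rows gives

$$\|f\|_p^2=(1-w)u_0^2+\Big|u+\sqrt{w/d}\,u_0\mathbf 1+\frac{av}{\sqrt d}\Big|^2+\frac1d\sum_{i,j}(1-a_{ij}^2)v_j^2.\tag{A.1}$$

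In particular, $u_0^2+|v|^2\le2\|f\|_p^2$.

*The bound on $\mathcal N$.* The operator $L$ is a sum of three terms. The constant part of the kernel gives a term of rank one. The $\varphi_i$ give $d^{-1/s}$ times a projector of rank $d$. The Gram matrix of the $\psi_j$ is at most $I+a^\top a/d$, so by regularity all eigenvalues of the third term except the largest are at most $Ck^{-1/s}$. By subadditivity and $\min\{1,t\}\le t^s$,

$$\mathcal N(\alpha)\le2+d\min\{1,d^{-1/s}/\alpha\}+k\min\{1,Ck^{-1/s}/\alpha\}\le C\alpha^{-s}.$$

*The bound on $\mathcal N_\infty$.* At $o$ we have $\mathcal N_o(\alpha)\le2$. Let $x=(i,y)$. Denote by $\bar f$ the conditional mean of $f$ outside $o$, and by $f_i$ its conditional mean in row $i$. Then $\bar f^2\le\|f\|_p^2/w$ and $f_i^2\le d\|f\|_p^2/w$. Moreover,

$$|f(x)-u_0|,\ |f(x)-\bar f|\le2\sqrt{d/w}\,|u|+2\sqrt{k/w}\,|v|,\qquad|f(x)-f_i|\le2\sqrt{k/w}\,|v|.$$

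Comparing $f(x)$ with $u_0$, $\bar f$ and $f_i$ in turn, we obtain

$$\begin{aligned}
f(x)^2&\le C\|f\|_p^2+Ck^{(\sigma-1)/s}\|f\|^2,\\
f(x)^2&\le Ck^{\sigma/s}\|f\|_p^2+Cd^{(\sigma-1)/s}\|f\|^2,\\
f(x)^2&\le Cd^{\sigma/s}\|f\|_p^2.
\end{aligned}$$

Use the first inequality for $\alpha\ge k^{-1/s}$, the second for $d^{-1/s}\le\alpha<k^{-1/s}$, and the third for $\alpha<d^{-1/s}$. In each case $f(x)^2\le C\alpha^{-\sigma}(\|f\|_p^2+\alpha\|f\|^2)$.

*The source condition.* By (3.2),

$$\beta=1+b\sqrt w\,\psi_j-b\sqrt{w/d}\,\sum_ia_{ij}\varphi_i.$$

Each of these three terms $f$ is a combination of features with a common weight $\lambda$ in the kernel, namely $1$, $k^{-1/s}$ or $d^{-1/s}$. Its coefficient vector $\mathbf c$ satisfies $|\mathbf c|=\|f\|_p\le\lambda^r$, by (3.1).

For $r\le1/2$, we use $\|L^{-1/2}f\|_p\le\|f\|$ and Hölder's inequality in the spectral representation:

$$\|L^{-r}f\|_p\le\|f\|_p^{1-2r}\|f\|^{2r}\le\lambda^{-r}|\mathbf c|\le1.$$

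For $r>1/2$, regularity and (A.1) show that the Gram matrix $G$ of the features $1,\varphi_i,\psi_j$ satisfies $G\succeq cI$. The function $g$ with coefficient vector $G^{-1}\mathbf c/\lambda$ solves $Lg=f$ and has $\|g\|_p\le C|\mathbf c|/\lambda$. Hence $\|L^{-r}f\|_p\le\|f\|_p^{1-r}\|g\|_p^r\le C$. ∎

**Proof of Lemma 3.5.** Observations equal to $o$ can be ignored. Write the others as $(i_t,y_t)$, and let $E=E(W)$ be the set of retained indices among them.

(a) The variables

$$\zeta_{tj}=\frac{y_{tj}}{1+a_{i_tj}y_{tj}}$$

are independent, centered and bounded by $2$. For a fixed index set $A$, let $S_A\in\mathbb R^{dk}$ have coordinates $(S_A)_{ij}=\sum_{t\in A,\ i_t=i}\zeta_{tj}$. The score of $Y$ is the conditional mean of the score of the whole sample. Thus

$$\sum_{i,j}\mathcal I_{ij}(a)\le2\,\mathbb E|S_E|^2+2\,\mathbb E\big|\mathbb E[S_{E^c}\mid Y]\big|^2.\tag{A.2}$$

For the first term, fix $A$ with at most $m$ elements, of which $m_i\le\nu$ lie in row $i$. By Hoeffding's lemma, the independent coordinates $(S_A)_{ij}$ are sub-Gaussian with variance proxy $4m_i$. Therefore

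$$\mathbb E\exp\frac{|S_A|^2}{16\nu}\le\prod_{i}\Big(1-\frac{m_i}{2\nu}\Big)^{-k/2}\le\exp\frac{mk}{2\nu}.$$

There are at most $e^h$ possible sets $E$. Summing over them and applying Jensen's inequality gives $\mathbb E|S_E|^2\le8mk+16\nu h$.

For the second term, fix a value $(\omega,y_E)$ of $Y$, where $E=E(\omega)$. The remaining vectors have their product law, conditioned on an event of probability

$$P_Y=\mathbb P(W=\omega\mid y_{E(\omega)}).$$

Let $M=\mathbb E[S_{E^c}\mid Y]$. Jensen's inequality and Hoeffding's lemma give

$$e^{\langle u,M\rangle}\le e^{2\nu|u|^2}/P_Y\qquad(u\in\mathbb R^{dk}).$$

Taking $u=M/(4\nu)$ yields $|M|^2\le8\nu\log(1/P_Y)$. The probability of the value $(\omega,y_E)$ is $\mathbb P(y_E)P_Y$, so $\mathbb E(1/P_Y)\le e^h$. Hence $\mathbb E|M|^2\le8\nu h$, and (A.2) proves (a).

(b) Put $\Lambda_A=\prod_{t\in A}\prod_j(1+a_{i_tj}y_{tj})$. For fixed $A$ with at most $m$ elements,

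$$\mathbb E\Lambda_A=(1+\delta^2)^{k|A|}\le e^{mk\delta^2}.$$

Consider the reference law for $Y$ under which $W$ is uniform and the retained signs are uniform. The density of the law of $Y$ given $a$ with respect to it is at most $e^h\Lambda_{E(W)}$. Mutual information is at most the mean relative entropy with respect to any reference law. Consequently,

$$I(a;Y)\le h+\mathbb E\log\Lambda_{E(W)}\le h+\log\sum_\omega\mathbb E\Lambda_{E(\omega)}\le2h+mk\delta^2.\qquad∎$$
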